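\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sd}{sd}
\def\E{{\rm E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Largest eigenvalue under long range dependence]
{Largest eigenvalue of positive mean Gaussian matrices with long range dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60G15. Secondary 60B20, 60F05.}
\keywords{Gaussian process, random matrices, largest eigenvalue, long range dependence, Rosenblatt distribution}

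\begin{abstract}
A symmetric $N\times N$ matrix is formed from a stationary Gaussian field with a fixed positive mean. The only assumption is that the squared correlations along the two coordinate axes tend to zero in the Ces\`aro sense. For every scaling $b_N$ with $Nb_N$ almost increasing, necessary and sufficient conditions are obtained for the centered and scaled largest eigenvalue to be tight, and to be asymptotically normal. Every limit law is shown to be that of a Gaussian series of degree at most two. Under the assumption, non-negative covariance kernels always give a normal limit, whereas an explicit family of oscillating kernels has a transition from the normal to the Rosenblatt law. This extends a theorem of Chakrabarty, Hazra and Podder for absolutely summable kernels.
\end{abstract}
\maketitle

\section{Introduction}
Much of the spectral theory of Wigner matrices has been carried over to matrices with dependent entries. When the entries come from a stationary field, the limiting spectral distribution is known in considerable generality (\cite{BMPe,CHS}). Local laws and edge universality hold under polynomial decay of correlations (\cite{EKS,AC}), and the spectrum of a general Gaussian matrix can be located when the covariance matrix of its entries has a small norm (\cite{BBH}). Less is known about fluctuations under long range dependence. For sample covariance matrices with long memory, the largest eigenvalue is studied in \cite{MNT}, and Rosenblatt limits for the entries are found in \cite{NZ}.

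This paper concerns entries with a positive mean. F\"uredi and Koml\'os \cite{FK} showed that for independent bounded entries with mean $\mu>0$ and off-diagonal variance $\eta^2$, the largest eigenvalue $\lambda_1$ obeys
\begin{equation}\label{eq.FK}
\lambda_1-N\mu\Rightarrow N\left(\eta^2/\mu,\,2\eta^2\right),\quad N\to\infty\,.
\end{equation}
See \cite{BCH} for recent work on independent entries with a variance profile. The closest earlier result is that of Chakrabarty, Hazra and Podder \cite{CHP}, who proved the analogue of \eqref{eq.FK} for a stationary Gaussian field whose covariance kernel is absolutely summable with a non-zero sum. They suggested that summability might be relaxed, at the price of a scaling and a new centering. Banerjee, Mukherjee and Pal \cite{BMP} obtained normal limits, allowing the mean to vanish, when all correlations between distinct entries are $O(N^{-1-\vep})$. That hypothesis excludes any correlation which stays fixed as $N$ grows. Normal limits for Toeplitz and Hankel matrices with a positive mean, two particular non-summable structures, are due to Bose and Sen \cite{BS}.

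Here both hypotheses of \cite{CHP} are removed. It is assumed only that the squared correlations along the two axes vanish in the Ces\`aro sense, at any rate. This is exactly the condition under which $\lambda_1\sim N\mu$ for every $\mu>0$. Within this class, and for scalings $b_N$ with $Nb_N$ almost increasing, the fluctuations of $\lambda_1$ are those of an explicit polynomial of degree two in the entries. This gives a necessary and sufficient condition for a normal limit. The quadratic part, which in \eqref{eq.FK} only shifts the mean, can dominate the fluctuations and produce a non-normal limit.

The expansion used in \cite{CHP} bounds its remainder by the norm of the centered matrix, which may now be barely $o(N)$. The argument below works instead with the gradient of $\lambda_1$ and a Poincar\'e inequality. Iterating such inequalities is an idea from \cite{Cha,BGS}. Separating the bias of an eigenvector from its fluctuation is done for sample covariance operators in \cite{KL}, and the norm of the covariance of the entries is the parameter used in \cite{BBH}. The new steps are an error bound relative to the size of the fluctuations (Lemma \ref{l3}) and a bound on the total variation of the mean eigenvector (Lemma \ref{l4}).

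\medskip\noindent
{\bf Outline:} Section \ref{sec:setup} contains the model, the main result (Theorem \ref{t1}), the centering and three applications. All proofs are in Section \ref{sec:proof}.

\section{The set-up}\label{sec:setup}
The model is that of \cite{CHP}. Fix $\theta>0$ and a centered stationary Gaussian field $(X_{ij}:i,j\in\bbz)$ with kernel $R(i,j)=\Cov(X_{00},X_{ij})$, where $R(0,0)>0$. Put
\[
W_N(i,j)=X_{ij}+X_{ji}\,,\quad A_N(i,j)=2\theta+W_N(i,j)\,,\quad 1\le i,j\le N\,,
\]
and let $\lambda_1(A_N)$ be the largest eigenvalue of $A_N$.

\medskip\noindent\textbf{Assumption.} As $N\to\infty$,
\begin{equation}\label{eq.ass}
\vep_N:=\Bigg(\frac1N\sum_{|i|<N}\big(R(i,0)^2+R(0,i)^2\big)\Bigg)^{1/4}\to0\,.
\end{equation}
This holds, for instance, whenever $R(i,0)\to0$ and $R(0,i)\to0$.

\medskip
The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Let $e=N^{-1/2}(1,\ldots,1)'$, and let $C_N$ be the covariance matrix of $W_Ne$:
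\begin{equation}\label{eq.C}
\begin{split}
C_N(i,k)=\frac1N\sum_{j,l=1}^N\big(&R(i-k,j-l)+R(j-l,i-k)\\
&+R(i-l,j-k)+R(j-k,i-l)\big)\,.
\end{split}
\end{equation}
Define
\[
\alpha_N=\frac{\Tr C_N}{2N\theta}\,,\quad \sigma_N^2=e'C_Ne\,,\quad
\tau_N^2=\frac{2\|C_N\|_F^2}{(2N\theta)^2}\,,\quad s_N^2=\sigma_N^2+\tau_N^2\,.
\]
Then
\[
Y_N=e'W_Ne+\frac{e'W_N^2e}{2N\theta}-\alpha_N
\]
has mean zero and variance $s_N^2$. A positive sequence $(b_N)$ is called a \emph{scaling} if $Nb_N$ is almost increasing, that is, $\max_{n\le N}nb_n=O(Nb_N)$. Non-decreasing sequences are scalings, and so are regularly varying sequences of index greater than $-1$.

\begin{theorem}\label{t1}
Assume \eqref{eq.ass}. There is a real sequence $(m_N)$, depending only on $R$ and $\theta$, for which the following hold.
\begin{enumerate}[(i)]
\item Let $(b_N)$ be a scaling. Then $(\lambda_1(A_N)-a_N)/b_N$ is tight for some real sequence $(a_N)$ if and only if $s_N=O(b_N)$. In that case,
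\[
\lambda_1(A_N)-m_N=Y_N+O_p(\vep_Nb_N)\,.
\]
\item Let $(b_N)$ be a scaling. Then $(\lambda_1(A_N)-a_N)/b_N\Rightarrow N(0,1)$ for some $(a_N)$ if and only if
\[
s_N/b_N\to1\quad\text{and}\quad\|C_N\|=o(Nb_N)\,.
\]
In that case, one can take $a_N=m_N$.
\item For $\alpha\in\bbr$ and $\sigma\ge0$, $\lambda_1(A_N)-2N\theta\Rightarrow N(\alpha,\sigma^2)$ if and only if $\alpha_N\to\alpha$, $\sigma_N\to\sigma$ and $\tau_N\to0$.
\item For arbitrary $a_N\in\bbr$ and $b_N>0$, every subsequential limit in distribution of $(\lambda_1(A_N)-a_N)/b_N$ has the law of
\begin{equation}\label{eq.class}
c+l_0\gamma_0+\sum_{k\ge1}\big(l_k\gamma_k+q_k(\gamma_k^2-1)\big)\,,
\end{equation}
with constants $c,l_k\in\bbr$ and $q_k\ge0$ satisfying $\sum(l_k^2+q_k^2)<\infty$.
\end{enumerate}
\end{theorem}

Here and below, $\gamma_0,\gamma_1,\ldots$ are independent standard normal variables. To describe the centering, let $\kappa_k(M)$, for a symmetric matrix $M$, be the coefficient of $t^k$ in the Taylor series at $0$ of the largest eigenvalue of $ee'+tM$. It is a homogeneous polynomial of degree $k$ in $M$, found recursively from $\lambda=\sum_{j\ge0}(t/\lambda)^je'M^je$. For example, $\kappa_2(M)=e'M^2e-(e'Me)^2$.

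\begin{theorem}\label{t2}
Assume \eqref{eq.ass}. The sequence $(m_N)$ can be chosen so that for every fixed $p\ge1$,
\[
m_N=2N\theta+\sum_{k=1}^p\frac{\E\,\kappa_{2k}(W_N)}{(2N\theta)^{2k-1}}+O\big(N\vep_N^{2p+2}\big)\,.
\]
If $\vep_N=O(N^{-c})$ for some $c>0$, then $m_N$ can be replaced in Theorem \ref{t1} by this finite expansion with $p$ large enough, or by $\E\lambda_1(A_N)$.
\end{theorem}

The next result applies Theorem \ref{t1} to three classes of kernels.

\begin{theorem}\label{t3}
\begin{enumerate}[(a)]
\item If \eqref{eq.ass} holds and $R(i,j)\ge0$ for all $i,j$, then
\[
(\lambda_1(A_N)-m_N)/\sigma_N\Rightarrow N(0,1)\,.
\]
\item Suppose $\sum_{i,j}(1+|i|+|j|)|R(i,j)|<\infty$ and $\sum_{i,j}R(i,j)=0$. Put $c(i)=\sum_j(R(i,j)+R(j,i))$. Then
\[
\sqrt N\left(\lambda_1(A_N)-2N\theta-\frac{c(0)}{2\theta}\right)\Rightarrow N(0,\varsigma^2)\,,
\]
where
\[
\varsigma^2=-4\sum_{i,j}(|i|+|j|)R(i,j)+\frac1{2\theta^2}\sum_ic(i)^2\ge0\,.
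\]
\item Let $R(i,j)=(-1)^i(1+|i|)^{-d_1}(1+|j|)^{-d_2}$ with $0<d_1,d_2<1$. Put $H=\max\{(1-d_2)/2,\,1-d_1-d_2\}$ and
\[
k_1=\sum_{i\in\bbz}\frac{(-1)^i}{(1+|i|)^{d_1}}>0\,,\qquad k_2=\frac2{(1-d_2)(2-d_2)}\,.
\]
Then
\[
\frac{\lambda_1(A_N)-\E\lambda_1(A_N)}{N^H}\Rightarrow
\begin{cases}
2\sqrt{k_1k_2}\,\gamma_0\,,&2d_1+d_2>1\,,\\
2\sqrt{k_1k_2}\,\gamma_0+\frac{k_2}{2\theta}\mathcal R\,,&2d_1+d_2=1\,,\\
\frac{k_2}{2\theta}\mathcal R\,,&2d_1+d_2<1\,.
\end{cases}
\]
Here $\mathcal R=\sum_{k\ge1}\ell_k(\gamma_k^2-1)$, and $\ell_1\ge\ell_2\ge\cdots$ are the eigenvalues of the kernel $|x-y|^{-d_1}$ on $L^2[0,1]$.
\end{enumerate}
\end{theorem}

The variable $\mathcal R$ is defined for $d_1<1/2$. Up to scale it has the Rosenblatt law (\cite{Taq,DM}), which is not normal.

\begin{remark}\label{r1}
If $\sum|R(i,j)|<\infty$, then $\alpha_N\to c(0)/(2\theta)$, $\sigma_N^2\to4\sum R(i,j)$ and $\tau_N\to0$; see the proof of Theorem \ref{t3}(b). Thus Theorem \ref{t1}(iii) contains the theorem of \cite{CHP}. If in addition $\sum R(i,j)=0$, then $\lambda_1(A_N)-2N\theta\prob c(0)/(2\theta)$. This limit is given as $0$ in \cite[Remark 2.1]{CHP}, but it need not vanish. For $X_{ij}=\zeta_{ij}-\zeta_{i,j+1}$ with independent standard normal $\zeta_{ij}$, it equals $1/\theta$, and $\varsigma^2=8+3/\theta^2$.
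\end{remark}

\begin{remark}
Condition \eqref{eq.ass} is necessary and sufficient for $N^{-1}\lambda_1(A_N)\prob2\theta$ to hold for every $\theta>0$; see Lemma \ref{l1}. Nothing is claimed about the fluctuations when it fails.
\end{remark}

\section{The proofs}\label{sec:proof}
Six lemmas are needed. Write $W=W_N$, $\lambda_1=\lambda_1(A_N)$ and $\beta=2N\theta$, so that $A_N=\beta ee'+W$. Standard deviation is denoted by $\sd$, and the positive semidefinite order by $\preceq$. The constant $K$ may change from line to line and never depends on $N$. A standard fact on norms of centered Gaussian vectors (\cite[Section 3.1]{LT}) is that for every $p\ge1$,
\begin{equation}\label{eq.mom}
(\E\|W\|^p)^{1/p}\le K_p\,{\rm median}(\|W\|)\,,
\end{equation}
where $K_p$ depends only on $p$.

\begin{lemma}\label{l1}
For every $p\ge1$ and every $N\times N$ matrix $M$,
\begin{equation}\label{l1.eq1}
(\E\|W\|^p)^{1/p}\le K_pN\vep_N\,,\qquad\sd(\Tr WM)\le2N\vep_N\|M\|_F\,.
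\end{equation}
Each row sum of $W$ has standard deviation at most $2N\vep_N$. Moreover, \eqref{eq.ass} holds if and only if $N^{-1}\lambda_1\prob2\theta$ for every $\theta>0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the spectral measure of the field on $(-\pi,\pi]^2$, and put $D(x)=\sum_{j=1}^N\exp(\ii jx)$. Let $X=(X_{ij})_{1\le i,j\le N}$, and let $\mathbf R$ be the $N^2\times N^2$ covariance matrix of its entries. Since $|D|\le N$,
\begin{align*}
\|\mathbf R\|_F^2&=\iint|D(x-\tilde x)|^2|D(y-\tilde y)|^2\,d\varphi(x,y)\,d\varphi(\tilde x,\tilde y)\\
&\le N^2\sum_{i,k=1}^NR(i-k,0)^2\le N^4\vep_N^4\,.
\end{align*}
The second bound in \eqref{l1.eq1} follows, because
\begin{equation}\label{l1.eq2}
\Var(\Tr WM)\le4\|\mathbf R\|\,\|M\|_F^2\,.
\end{equation}
By Wick's formula, $\E\Tr(XX')^2$ equals
\[
\sum_{i,j,k,l=1}^N\big(R(i-k,0)^2+R(0,j-l)^2+R(i-k,j-l)R(k-i,j-l)\big)\,.
\]
By Cauchy--Schwarz this is at most $N^4\vep_N^4+\|\mathbf R\|_F^2$. Since $\|W\|^4\le16\Tr(XX')^2$, the first bound follows from \eqref{eq.mom}. The sums $\sum_jX_{ij}$ and $\sum_jX_{ji}$ have variances $\sum_{j,l}R(0,j-l)$ and $\sum_{j,l}R(j-l,0)$. Each is at most $N^2\vep_N^2$ by Cauchy--Schwarz, which gives the claim on row sums.

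As $|\lambda_1-\beta|\le\|W\|$, \eqref{eq.ass} implies $N^{-1}\lambda_1\prob2\theta$. Conversely, suppose this convergence holds for all $\theta>0$. Since $W\preceq A_N$ and $-W$ has the law of $W$, it follows that $\|W\|/N\prob0$. Hence $\E\|W\|^2=o(N^2)$ by \eqref{eq.mom}. Put $z(x)=(\exp(\ii jx))_{1\le j\le N}$. For each $t\in(-\pi,\pi]$,
\[
\int N^{-3}\|z(x)D(y-t)+z(y)D(x-t)\|^2d\varphi(x,y)=N^{-3}\E\|Wz(-t)\|^2\to0\,.
\]
The integrand tends to $1$ if exactly one of $x,y$ equals $t$, and to $4$ if both do. By Fatou's lemma, neither marginal of $\varphi$ has an atom. The Fourier coefficients of the marginals are $R(i,0)$ and $R(0,i)$, so Wiener's lemma gives \eqref{eq.ass}.
\end{proof}

In the next two lemmas, $e$ may be any unit vector. Put $Q=I-ee'$.

\begin{lemma}\label{l2}
Let $M$ be symmetric with $\|M\|\le1/8$. The largest eigenvalue $\lambda=\lambda(M)$ of $ee'+M$ is simple, and has a unit eigenvector $v=v(M)$ with $e'v>0$. Let $G=G(M)$ be the inverse of $\lambda I-ee'-M$ on $v^\perp$, with $Gv=0$. Then
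\[
|\lambda-1|\le\|M\|\,,\quad\|v-e\|\le2\|M\|\,,\quad\|G\|^2\le2\,,\quad\|G-Q\|\le4\|M\|\,.
\]
The functions $\lambda$ and $v$ are smooth near $M$, with derivatives $v'\Delta v$ and $G\Delta v$ in a symmetric direction $\Delta$. Finally,
\begin{equation}\label{l2.eq1}
\lambda=1+\sum_{k\ge1}\kappa_k(M)\,,\qquad|\kappa_k(M)|\le(4\|M\|)^k\,,
\end{equation}
and the last bound holds for all symmetric $M$.
\end{lemma}

\begin{proof}
By Weyl's inequality, $\lambda$ is within $\|M\|$ of $1$ and the other eigenvalues are within $\|M\|$ of $0$. Hence $\|G\|\le4/3$ and $\|G-(I-vv')\|\le\frac83\|M\|$. The identity $\lambda Qv=QMv$ gives $\|vv'-ee'\|=\|Qv\|\le\frac87\|M\|$. Also $\|v-e\|\le\sqrt2\|Qv\|$, and the four bounds follow. The derivatives are obtained by differentiating the eigenvalue equation and $v'v=1$.

For complex $t$ with $|t|\,\|M\|<1/2$, the matrix $ee'+tM$ has no eigenvalue on the circle $|z-1|=1/2$. It therefore has exactly one inside, which is analytic in $t$. Cauchy's estimate on $|t|\,\|M\|=1/4$ gives \eqref{l2.eq1}.
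\end{proof}

Let $B$ be any centered symmetric Gaussian matrix such that, for some $\delta\le1/16$ and all matrices $M$,
\begin{equation}\label{eq.delta}
\E\|B\|^2\le\delta^2\,,\qquad\Gamma(M):=\E(\Tr BM)^2\le\delta^2\|M\|_F^2\,.
\end{equation}
Write $B=\sum_k\gamma_kH_k$, a finite sum with linearly independent deterministic symmetric matrices $H_k$, and let $\partial_k$ be the derivative in $\gamma_k$. Define
\[
\rho(M)=\min\big\{1,(2-128\|M\|^2)_+\big\}\,,\qquad\E_*F=\frac{\E(\rho(B)F)}{\E\rho(B)}\,.
\]
Under $\E_*$ one has $\|B\|<1/8$, and $\E_*B=0$ by symmetry. Also $P(\rho(B)<1)\le128\delta^2\le1/2$. Thus $\E_*F\le2\E F$ for $F\ge0$, and Cauchy--Schwarz gives
\begin{equation}\label{eq.change}
|\E_*F-\E F|\le2P(\rho(B)<1)^{1/2}\sd(F)\le K\delta\sd(F)\,.
\end{equation}

The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} implies that a probability measure with a log-concave density with respect to the standard Gaussian measure satisfies the Poincar\'e inequality with constant $1$. (Non-smooth densities are covered by approximation.) Since $\rho(B)$ is a log-concave function of $(\gamma_k)$,
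\begin{equation}\label{eq.P}
\Var_*(F)\le\E_*\sum_k(\partial_kF)^2
\end{equation}
for every $F$ that is smooth near $\{\|B\|\le1/8\}$.

For deterministic vectors $x,y$, define the symmetric bilinear form
\[
Y(x,y)=x'By+x'B^2y-\E(x'B^2y)\,.
\]
The following is the key estimate. It does not use stationarity.

\begin{lemma}\label{l3}
Assume \eqref{eq.delta} and let $u=\E_*v(B)$. Then $\|u-e\|\le4\delta$ and, with an absolute constant $K$,
\[
\E_*\big(\lambda(B)-\E_*\lambda(B)-Y(u,u)\big)^2\le K\delta^2\Var Y(u,u)\,.
\]
\end{lemma}

\begin{proof}
The functions $\lambda,v,G$ are evaluated at $B$. Clearly $\|u\|\le1$ and $\|u-e\|\le2\E_*\|B\|\le4\delta$. The map $\cS(M)=\sum_kH_kMH_k$ preserves $\preceq$. It equals $\E(BMB)$ for deterministic $M$, so $\|\cS(M)\|_F\le\delta^2\|M\|_F$. Put
\[
\xi=v-u\,,\quad S=\E_*\xi\xi'\,,\quad C=\cS(uu')\,,\quad\Sigma=\sum_k(\partial_kv)(\partial_kv)'=G\cS(vv')G\,,
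\]
and
\[
t=\|C\|_F\,,\qquad a^2=\E_*\|\cS(\xi\xi')\|_F^2\,,\qquad z^2=\E_*\|\Sigma\|_F^2\,.
\]
As $C$ is the covariance matrix of $Bu$, $\Var Y(u,u)=u'Cu+2t^2$.

\emph{Step 1: bounds on $a$ and $z$.} The Frobenius norm is monotone on positive semidefinite matrices. Applying \eqref{eq.P} to linear functions of $v$ gives $S\preceq\E_*\Sigma$. Also $vv'\preceq2uu'+2\xi\xi'$. Therefore
\begin{equation}\label{l3.eq1}
\|S\|_F\le z\,,\qquad z\le4t+4a\,.
\end{equation}
For a deterministic matrix $M$, \eqref{eq.P} applied to $\xi'M\xi$ gives
\begin{equation}\label{l3.eq2}
\E_*(\xi'M\xi)^2\le(\Tr MS)^2+2\E_*\|\Sigma^{1/2}M\xi\|^2+2\E_*\|\Sigma^{1/2}M'\xi\|^2\,.
\end{equation}
Take $M=H_kH_l$ and sum over $k,l$. Since $\sum_{k,l}(\xi'H_kH_l\xi)^2=\|\cS(\xi\xi')\|_F^2$,
\[
a^2\le\sum_l\Gamma(H_lS)+4\E_*\Tr\big(\Sigma\,\cS(\cS(\xi\xi'))\big)\,.
\]
The first term is at most $\delta^2\sum_l\|H_lS\|_F^2=\delta^2\E\|BS\|_F^2\le\delta^4z^2$. By Cauchy--Schwarz, the second is at most $4\delta^2az$. Solving the quadratic inequality gives $a\le5\delta^2z$. As $20\delta^2\le1/2$, \eqref{l3.eq1} now yields
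\begin{equation}\label{l3.eq3}
z\le8t\,,\qquad a\le40\delta^2t\,.
\end{equation}
Taking instead $M=H_k$ in \eqref{l3.eq2} and summing,
\begin{equation}\label{l3.eq4}
\E_*\sum_k(\xi'H_k\xi)^2\le\Gamma(S)+4\E_*\Tr\big(\Sigma\cS(\xi\xi')\big)\le\delta^2z^2+4az\le K\delta^2t^2\,.
\end{equation}

\emph{Step 2: linearising $\xi$.} Let $\eta=\xi-Bu$. Then $\E_*\eta=0$ and
\[
\partial_k\eta=GH_k\xi+(G-I)H_ku\,.
\]
Applying \eqref{eq.P} to each coordinate of $C^{1/2}\eta$,
\[
\E_*\eta'C\eta\le2\E_*\Tr\big(CG\cS(\xi\xi')G\big)+2\E_*\|C^{1/2}(G-I)C^{1/2}\|_F^2\,.
\]
The first term is at most $4ta$. For the second, write $G-I=J-uu'$ with $J=(G-Q)+(uu'-ee')$. Then $\E_*\|J\|^2\le K\delta^2$ by Lemma \ref{l2}, and
\[
\|C^{1/2}JC^{1/2}\|_F^2=\Tr(CJCJ)\le\|J\|^2t^2\,.
\]
Further, $\|C^{1/2}uu'C^{1/2}\|_F^2=(u'Cu)^2$ and $u'Cu=\Gamma(uu')\le\delta^2$. With \eqref{l3.eq3}, this shows
\begin{equation}\label{l3.eq5}
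\E_*\eta'C\eta\le K\delta^2(u'Cu+t^2)\,.
\end{equation}

\emph{Step 3: the eigenvalue.} For $F=\lambda-Y(u,u)$,
\[
\partial_kF=v'H_kv-u'H_ku-2u'H_kBu=2u'H_k\eta+\xi'H_k\xi\,.
\]
Since $\sum_k(u'H_k\eta)^2=\eta'C\eta$, the bounds \eqref{eq.P}, \eqref{l3.eq4} and \eqref{l3.eq5} give $\Var_*(F)\le K\delta^2\Var Y(u,u)$. The quantity to be estimated is $\Var_*(F)+(\E_*Y(u,u))^2$, and \eqref{eq.change} bounds the last term.
\end{proof}

From now on, \eqref{eq.ass} is assumed, $e$ is the constant unit vector and $B=W/\beta$. By Lemma \ref{l1}, \eqref{eq.delta} holds with $\delta=K\vep_N$ for all large $N$, and only such $N$ are considered. The next two lemmas allow $u$ to be replaced by $e$.

\begin{lemma}\label{l4}
The vector $w=u-e$ satisfies
\[
|w_N|+\sum_{i=1}^{N-1}|w_{i+1}-w_i|\le K\vep_NN^{-1/2}\,.
\]
\end{lemma}

\begin{proof}
Let $|\cdot|_1$ be the $\ell^1$ norm, and let $\Pi x=(x_2,\ldots,x_N,x_1)'$. As $\min_i|w_i|\le N^{-1/2}\|w\|\le4\delta N^{-1/2}$, it suffices to show that $|w-\Pi w|_1\le K\vep_NN^{-1/2}$.

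Put $\psi(M)=v(M)-e-QMe$, so that $w=\E_*\psi(B)$, and read $\rho\psi$ as $0$ where $\rho=0$. Form $\tilde B$ from the field in the same way as $B$, but with the indices $(1,\ldots,N-1,0)$ in place of $(1,\ldots,N)$. By stationarity, $\tilde B$ has the law of $\Pi B\Pi'$. Since $\Pi e=e$, one has $\psi(\Pi M\Pi')=\Pi\psi(M)$, and hence
\begin{equation}\label{l4.eq1}
|w-\Pi w|_1\le2\E\big|\rho(B)\psi(B)-\rho(\tilde B)\psi(\tilde B)\big|_1\,.
\end{equation}

Let $f$ be the last coordinate vector, and set
\[
\omega=\|B\|+\|\tilde B\|\,,\quad h=N^{-1/2}+\|Bf\|+\|\tilde Bf\|\,,\quad r=|f'Be|+|f'\tilde Be|\,.
\]
Lemma \ref{l1} and the bound $\E B(i,j)^4\le KN^{-4}$ give
\begin{equation}\label{l4.eq2}
\E\omega^2\le K\vep_N^2\,,\qquad\E h^4\le KN^{-2}\,,\qquad\E r^2\le K\vep_N^2N^{-1}\,.
\end{equation}
The matrix $\Delta=B-\tilde B$ vanishes outside its last row and column. Thus $\Delta=gf'+fg'$ with $g=\Delta f-\frac12(f'\Delta f)f$. Note that $\|g\|\le h$ and $|g'e|\le r+\omega h$.

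Suppose first that $\|B\|,\|\tilde B\|\le1/8$. Let $M$ lie on the segment joining these matrices, and evaluate $\lambda,v,G$ at $M$. From
\[
\lambda f'(v-e)=N^{-1/2}(e'v-\lambda)+f'Me+f'M(v-e)
\]
and Lemma \ref{l2}, one gets $|f'(v-e)|\le K(\omega h+r)$ and $|f'v|\le Kh$. Similarly $|g'v|\le K(\omega h+r)$. The identity $G(\lambda I-ee'-M)=I-vv'$ gives
\[
\lambda Gf=f-(f'v)v+(f'e)Ge+GMf\,.
\]
The last three terms have Euclidean norm at most $Kh$. Since $\sqrt Nh\ge1$, it follows that $|Gf|_1+|Qf|_1\le K\sqrt Nh$. The derivative of $\psi$ at $M$ in the direction $\Delta$ is
\[
G\Delta v-Q\Delta e=(f'v)(G-Q)g+\big(f'(v-e)\big)Qg+(g'v)Gf-(g'e)Qf\,.
\]
Each of the four terms has $\ell^1$ norm at most $K\sqrt Nh(\omega h+r)$. Integrating along the segment,
\begin{equation}\label{l4.eq3}
|\psi(B)-\psi(\tilde B)|_1\le K\sqrt Nh(\omega h+r)\,.
\end{equation}

Now let $B,\tilde B$ be arbitrary, and let $B_0$ be their common upper left block of order $N-1$. Adding a row or a column to a matrix increases its squared norm by at most the squared length of that row or column. So $\|B\|^2$ and $\|\tilde B\|^2$ both lie in $[\|B_0\|^2,\|B_0\|^2+2h^2]$, and $|\rho(B)-\rho(\tilde B)|\le256h^2$. If $\rho(B)\ge\rho(\tilde B)$, write the difference in \eqref{l4.eq1} as
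\[
\big(\rho(B)-\rho(\tilde B)\big)\psi(B)+\rho(\tilde B)\big(\psi(B)-\psi(\tilde B)\big)\,.
\]
The first term is present only if $\|B\|<1/8$, and then $|\psi(B)|_1\le3\sqrt N\omega$. The second is present only if both norms are below $1/8$, and then \eqref{l4.eq3} applies. The case $\rho(B)<\rho(\tilde B)$ is symmetric. Hence, by \eqref{l4.eq2},
\[
|w-\Pi w|_1\le K\sqrt N\,\E(\omega h^2+hr)\le K\vep_NN^{-1/2}\,.\qedhere
\]
\end{proof}

Observe that $Y_N=\beta Y(e,e)$. Put $U_N=\beta Y(u,u)$ and $L_N=\max_{n\le N}ns_n$.

\begin{lemma}\label{l5}
$\sd(U_N-Y_N)\le K\vep_NL_N/N$.
\end{lemma}

\begin{proof}
Let $\one_m\in\bbr^N$ be the indicator vector of $\{1,\ldots,m\}$. By Lemma \ref{l4}, $w$ is a linear combination of the vectors $N^{-1/2}\one_m$ whose coefficients have absolute sum at most $K\vep_N$. The same holds for $u+e=2e+w$, with absolute sum at most $K$. As $U_N-Y_N=\beta Y(w,u+e)$, it suffices to show that for $m\le n\le N$,
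\begin{equation}\label{l5.eq1}
\sd(\one_m'W\one_n)\le KL_N\,,\qquad\sd(\one_m'W^2\one_n)\le K\beta L_N\,.
\end{equation}
The first bound follows from
\[
2\,\one_m'W\one_n=\one_m'W\one_m+\one_n'W\one_n-(\one_n-\one_m)'W(\one_n-\one_m)\,.
\]
Indeed, by stationarity each non-zero term on the right has standard deviation $k\sigma_k$ for some $k\le N$.

For a Gaussian vector $V=T\gamma$, where $T$ is a matrix and $\gamma=(\gamma_k)$, let $\nu(V)=\|\Cov(V)\|_F^{1/2}$. This is the Schatten $4$-norm of $T$. Hence $\nu$ obeys the triangle inequality and does not increase when coordinates are deleted. H\"older's inequality gives
\[
\sd(V_1'V_2)\le\sqrt2\|T_1'T_2\|_F\le\sqrt2\,\nu(V_1)\nu(V_2)\,.
\]
The vector $V^{(k)}$ of row sums of $W_k$ satisfies
\[
\nu(V^{(k)})^2=k\|C_k\|_F=\sqrt2\,\theta k^2\tau_k\le\beta L_N\,,\quad k\le N\,.
\]
The first $m$ coordinates of $W\one_m$ form $V^{(m)}$. The remaining ones equal the last $N-m$ coordinates of $V^{(N)}$ minus a vector distributed as $V^{(N-m)}$. Thus $\nu(W\one_m)\le3(\beta L_N)^{1/2}$ for every $m$, which proves the second bound in \eqref{l5.eq1}.
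\end{proof}

If $Bx$ has covariance matrix $\sum_kc_kf_kf_k'$, with orthonormal $f_k$, then $Y(x,x)$ is distributed as
\begin{equation}\label{eq.diag}
\sum_k\big(\sqrt{c_k}\,(x'f_k)\gamma_k+c_k(\gamma_k^2-1)\big)\,.
\end{equation}
The last lemma collects classical facts about such sums; compare \cite{NP}.

\begin{lemma}\label{l6}
Let $F_n=\sum_k(l_{nk}\gamma_k+q_{nk}(\gamma_k^2-1))$ be finite sums with bounded variances, where $q_{n1}\ge q_{n2}\ge\cdots\ge0$. Then each moment of $F_n$ is bounded, and every subsequential limit has the form \eqref{eq.class} with $c=0$. Moreover, $F_n\Rightarrow N(0,\sigma^2)$ if and only if $\Var F_n\to\sigma^2$ and $q_{n1}\to0$.
\end{lemma}

\begin{proof}
A Gaussian integral gives
\begin{equation}\label{l6.eq1}
\log\E\exp(\ii tF_n)=-\sum_k\left(\ii tq_{nk}+\frac12\log(1-2\ii tq_{nk})+\frac{t^2l_{nk}^2}{2(1-2\ii tq_{nk})}\right).
\end{equation}
So the cumulant of order $j\ge2$ is
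\[
\sum_k\big(2^{j-1}(j-1)!\,q_{nk}^j+2^{j-3}j!\,q_{nk}^{j-2}l_{nk}^2\big)\,.
\]
It lies between $0$ and $K_jq_{n1}^{j-2}\Var F_n$, and for $j=3$ it is at least $8q_{n1}^3$. Hence the moments are bounded, and converge whenever $F_n$ converges in law. The criterion for normality follows.

Pass to a subsequence along which $l_{nk}\to l_k$ and $q_{nk}\to q_k$ for all $k$, and the variances converge. Since $q_{nk}\le Kk^{-1/2}$, the cumulants of order at least $3$ converge to those of the series in \eqref{eq.class}. By Fatou's lemma, $l_0$ can be chosen to match the variance. The resulting law has an exponential moment, so the method of moments applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Define $m_N=\E_*\lambda_1=\beta\E_*\lambda(B)$ and $\tilde s_N=\sd(U_N)$. Since $P(\rho(B)=1)\to1$, Lemma \ref{l3} gives
\begin{equation}\label{t1.eq1}
\lambda_1-m_N=U_N+O_p(\vep_N\tilde s_N)\,.
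\end{equation}

Let $b_N>0$ be arbitrary, and suppose that $(\lambda_1-a_N)/b_N$ is tight along a subsequence. Then, along it,
\begin{equation}\label{t1.eq2}
\tilde s_N=O(b_N)\,.
\end{equation}
Otherwise \eqref{t1.eq1} would give $(U_N+m_N-a_N)/\tilde s_N\prob0$ along a further subsequence. This is impossible, since by Lemma \ref{l6} every limit point of $U_N/\tilde s_N$ has variance $1$. It follows that
\[
(\lambda_1-a_N)/b_N=U_N/b_N+(m_N-a_N)/b_N+o_p(1)\,,
\]
where the constants on the right are bounded. Lemma \ref{l6} proves (iv).

For (i), let $(b_N)$ be a scaling. If $s_N=O(b_N)$, then $L_N=O(Nb_N)$. Lemma \ref{l5} gives $\sd(U_N-Y_N)=O(\vep_Nb_N)$ and $\tilde s_N=O(b_N)$. Now \eqref{t1.eq1} gives the expansion in (i), and hence tightness. Conversely, assume tightness. By \eqref{t1.eq2} and Lemma \ref{l5}, there is $n_0$ such that
\[
ns_n\le n\tilde s_n+K\vep_nL_n\le Knb_n+\tfrac12L_n\,,\quad n\ge n_0\,.
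\]
Taking the maximum over $n\le N$ gives $L_N\le L_{n_0}+KNb_N+\frac12L_N$. As $Nb_N$ is bounded away from zero, $s_N\le L_N/N=O(b_N)$.

For (ii), either side implies $s_N=O(b_N)$, so that $\lambda_1-m_N=Y_N+o_p(b_N)$. The variables $Y_N/b_N$ are centered and uniformly integrable. Thus the convergence in (ii) holds exactly when $(m_N-a_N)/b_N\to0$ and $Y_N/b_N\Rightarrow N(0,1)$. By \eqref{eq.diag}, the largest quadratic coefficient of $Y_N$ is $\|C_N\|/\beta$. Lemma \ref{l6} completes (ii).

For (iii), put $y=QBe$. When $\|B\|\le1/8$, the Schur complement formula gives
\[
\lambda(B)=1+e'Be+y'(\lambda(B)I-QBQ)^{-1}y\,,
\]
and the last term is within $3\|B\|\,\|y\|^2$ of $\|y\|^2$. Take $\E_*$, and use $\E\|y\|^4\le3(\E\|y\|^2)^2$, Cauchy--Schwarz and \eqref{eq.change}. The result is
\[
m_N-\beta=(1+O(\vep_N))\,\beta\,\E\|y\|^2=(1+O(\vep_N))(\alpha_N-\sigma_N^2/\beta)\,.
\]
Either side of (iii) implies $s_N=O(1)$. Arguing as for (ii), $\lambda_1-\beta\Rightarrow N(\alpha,\sigma^2)$ is then equivalent to $\alpha_N\to\alpha$, $s_N\to\sigma$ and $\|C_N\|/\beta\to0$. These are equivalent to the stated conditions because
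\begin{equation}\label{t1.eq3}
2(\|C_N\|/\beta)^2\le\tau_N^2\le2\alpha_N\|C_N\|/\beta\,.
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Constants here may depend on $p$. By \eqref{l2.eq1},
\[
\E_*\lambda(B)=1+\sum_{k=1}^{2p+1}\E_*\kappa_k(B)+O(\E\|B\|^{2p+2})\,.
\]
For these $k$, $\E|\kappa_k(B)|\le K$ and $(1-\rho(B))(1+|\kappa_k(B)|)\le K\|B\|^{2p+2}$. So $\E_*$ may be replaced by $\E$ in the sum. The odd terms vanish by symmetry, and therefore
\begin{equation}\label{t2.eq1}
m_N=\beta+\sum_{k=1}^p\beta^{1-2k}\E\kappa_{2k}(W)+O\big(N^{-2p-1}\E\|W\|^{2p+2}\big)\,.
\end{equation}
Lemma \ref{l1} gives the stated error. It also gives $P(\rho(B)<1)\le K\vep_N^{2p}$ and $\sd(\lambda_1)\le KN$. By \eqref{eq.change}, $|m_N-\E\lambda_1|\le KN\vep_N^p$ for every $p$. Every scaling satisfies $b_N\ge1/(KN)$. Hence, if $\vep_N=O(N^{-c})$, both errors are $O(\vep_Nb_N)$ for large $p$.
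\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $V_N=\sum_{|i|,|j|<N}|R(i,j)|$. Bounding $\|\mathbf R\|$ by the largest absolute row sum in \eqref{l1.eq2} shows that
\begin{equation}\label{t3.eq1}
\sigma_N^2\le\|C_N\|\le4V_N\,.
\end{equation}
Also,
\begin{equation}\label{t3.eq2}
\sigma_N^2=\frac4{N^2}\Var\Bigg(\sum_{i,j=1}^NX_{ij}\Bigg)=4\sum_{i,j}\Big(1-\frac{|i|}N\Big)_+\Big(1-\frac{|j|}N\Big)_+R(i,j)\,.
\end{equation}

(a) Since $R\ge0$, \eqref{t3.eq2} gives $V_N\le\sigma_{2N}^2$. Splitting a square of side $2N$ into four squares gives $\sigma_{2N}\le2\sigma_N$. Thus $V_N/4\le\sigma_N^2\le4V_N$, and $(\sigma_N)$ is a scaling. Lemma \ref{l1} gives $\alpha_N/\beta\le K\vep_N^2$. By \eqref{t1.eq3} and \eqref{t3.eq1}, $\|C_N\|/\beta\le\tau_N\le K\vep_N\sigma_N$. Apply Theorem \ref{t1}(ii) with $b_N=\sigma_N$.

(b) Assume at first only that $R$ is absolutely summable. By \eqref{eq.C}, $C_N(i,k)=c_N(i-k)+O(1/N)$ uniformly in $i,k$, where
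\[
c_N(i)=\sum_j(1-|j|/N)_+\big(R(i,j)+R(j,i)\big)\,.
\]
The error matrix has bounded trace and Frobenius norm. Dominated convergence gives
\[
\alpha_N\to\frac{c(0)}{2\theta}\,,\qquad N\tau_N^2\to\frac1{2\theta^2}\sum_ic(i)^2\,,\qquad\sigma_N^2\to4\sum_{i,j}R(i,j)\,,
\]
as used in Remark \ref{r1}.

Under the hypotheses of (b), $\alpha_N=c(0)/(2\theta)+O(1/N)$. Subtracting $4\sum R(i,j)=0$ from \eqref{t3.eq2} and using dominated convergence again,
\[
N\sigma_N^2\to-4\sum_{i,j}(|i|+|j|)R(i,j)\,.
\]
So $Ns_N^2\to\varsigma^2$, while $\|C_N\|=O(1)$. Theorem \ref{t1}(i) with $b_N=N^{-1/2}$ and Lemma \ref{l6} give $\sqrt N(\lambda_1-m_N)\Rightarrow N(0,\varsigma^2)$. Lemma 3.1 of \cite{CHP}, whose proof uses only absolute summability, states that $\|W\|=O_p(\sqrt N)$. By \eqref{eq.mom} and \eqref{t2.eq1} with $p=1$, $m_N=\beta+\alpha_N+O(1/N)$. This proves (b).

(c) For $d>0$, the sequence $(1+|i|)^{-d}$ is a mixture of the sequences $\exp(-t|i|)$, $t>0$. So $R$ is a covariance kernel, and clearly $\vep_N=O(N^{-c})$ for some $c>0$. Let $T_1(i,k)=R(i-k,0)$ and $T_2(i,k)=R(0,i-k)$ for $1\le i,k\le N$, and put $p_j=e'T_je$. Then \eqref{eq.C} reads
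\begin{equation}\label{t3.eq3}
C_N=p_2T_1+p_1T_2+(T_1e)(T_2e)'+(T_2e)(T_1e)'\,.
\end{equation}
The number $p_1$ is a Ces\`aro mean of the series defining $k_1$, so $p_1\to k_1$. With $\phi(i)=(1+i)^{-d_1}$, strict convexity gives
\[
k_1=\sum_{i\ge0}\big(\phi(2i)-2\phi(2i+1)+\phi(2i+2)\big)>0\,.
\]
A Riemann sum gives $p_2\sim k_2N^{1-d_2}$. Hence
\begin{equation}\label{t3.eq4}
\sigma_N^2=4p_1p_2\sim4k_1k_2N^{1-d_2}\,.
\end{equation}
The row sums of $T_1$ are bounded, so $\|T_1e\|=O(1)$. Further, $\|T_2\|=O(N^{1-d_2})$, $\|T_2\|_F^2\le N\|T_2\|$ and $\|T_1\|_F^2\ge N$. By \eqref{t3.eq3},
\begin{equation}\label{t3.eq5}
\|C_N-p_2T_1\|_F=o(p_2\|T_1\|_F)\,,\qquad\|C_Ne\|=O(N^{1-d_2})\,.
\end{equation}

Represent $Y_N$ as $\sum_k(l_k\gamma_k+q_k(\gamma_k^2-1))$ by \eqref{eq.diag}, so that $q_1\ge q_2\ge\cdots$ are the eigenvalues of $C_N/\beta$. If $d_1\ge1/2$, then $\|T_1\|_F^2=O(N\log N)$, and
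\[
\tau_N=O\big(N^{1/2-d_2}\sqrt{\log N}\big)=o(\sigma_N)\,.
\]
If $d_1<1/2$, consider the step kernels $N^{d_1}(1+|\lceil Nx\rceil-\lceil Ny\rceil|)^{-d_1}$ on $(0,1]^2$. They are dominated by $|x-y|^{-d_1}$ and converge to it almost everywhere, hence in $L^2$. Their non-zero eigenvalues are those of $N^{d_1-1}T_1$, since conjugation by ${\rm diag}((-1)^i)$ removes the signs from $T_1$. By the Hoffman--Wielandt inequality, the $\ell^2$ distance between the ordered spectra of two non-negative operators is at most their Hilbert--Schmidt distance. Together with \eqref{t3.eq5}, this gives
\begin{equation}\label{t3.eq6}
N^{d_1+d_2-1}(q_k)_{k\ge1}\to\frac{k_2}{2\theta}(\ell_k)_{k\ge1}\quad\text{in }\ell^2\,.
\end{equation}
In both cases $s_N=O(N^H)$.

In the formula \eqref{l6.eq1} for $N^{-H}Y_N$, replacing the denominators in the last term by $2$ causes an error of at most
\[
|t|^3N^{-3H}\sum_kq_kl_k^2=|t|^3N^{-3H}\|C_Ne\|^2/\beta=O\big(N^{-(1+d_2)/2}\big)\,.
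\]
Thus $N^{-H}Y_N$ has the same limit law as
\[
N^{-H}\Big(\sigma_N\gamma_0+\sum_{k\ge1}q_k(\gamma_k^2-1)\Big)\,.
\]
Since $1-d_1-d_2>(1-d_2)/2$ exactly when $2d_1+d_2<1$, this limit is the stated one, by \eqref{t3.eq4}, \eqref{t3.eq6} and the bound on $\tau_N$. Theorems \ref{t1}(i) and \ref{t2} transfer it to $N^{-H}(\lambda_1-\E\lambda_1)$.
\end{proof}

\begin{remark}
The closing remark of \cite{CHP} anticipates a result like theirs when $\|W\|=O_p(N^{1-c})$ for some $c>0$. By Lemma \ref{l1}, this bound holds throughout Theorem \ref{t3}(c), so it does not guarantee a normal limit. Nor does the decay of $|R|$ decide the matter: deleting the factor $(-1)^i$ in that example gives a normal limit for all $d_1,d_2$, by Theorem \ref{t3}(a).
\end{remark}

\begin{thebibliography}{99}
\bibitem{AC} A. Adhikari and Z. Che. Edge universality of correlated Gaussians. \emph{Electron. J. Probab.} 24 (2019), no. 44.
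\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234 (2023), 419--487.
\bibitem{BMP} D. Banerjee, S. S. Mukherjee and D. Pal. Edge spectra of Gaussian random symmetric matrices with correlated entries. arXiv:2409.11381.
\bibitem{BMPe} M. Banna, F. Merlev\`ede and M. Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.} 125 (2015), 2700--2726.
\bibitem{BCH} B. Bhattacharya, A. Chakrabarty and R. S. Hazra. Outlier eigenvalues and eigenvectors of generalized Wigner matrices with finite-rank perturbations. arXiv:2601.10204.
\bibitem{BGS} S. G. Bobkov, F. G\"otze and H. Sambale. Higher order concentration of measure. \emph{Commun. Contemp. Math.} 21 (2019).
\bibitem{BS} A. Bose and A. Sen. Spectral norm of random large dimensional noncentral Toeplitz and Hankel matrices. \emph{Electron. Commun. Probab.} 12 (2007).
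\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{CHP} A. Chakrabarty, R. S. Hazra and M. Podder. Largest eigenvalue of positive mean Gaussian matrices. arXiv:2409.05858.
\bibitem{CHS} A. Chakrabarty, R. S. Hazra and D. Sarkar. From random matrices to long range dependence. \emph{Random Matrices Theory Appl.} 5 (2016).
\bibitem{Cha} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143 (2009), 1--40.
\bibitem{DM} R. L. Dobrushin and P. Major. Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50 (1979), 27--52.
\bibitem{EKS} L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Random matrices with slow correlation decay. \emph{Forum Math. Sigma} 7 (2019), e8.
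\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981), 233--241.
\bibitem{KL} V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52 (2016), 1976--2013.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{MNT} F. Merlev\`ede, J. Najim and P. Tian. Unbounded largest eigenvalue of large sample covariance matrices: asymptotics, fluctuations and applications. arXiv:1802.01874.
\bibitem{NP} I. Nourdin and G. Poly. Convergence in law in the second Wiener/Wigner chaos. \emph{Electron. Commun. Probab.} 17 (2012).
\bibitem{NZ} I. Nourdin and G. Zheng. Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220.
\bibitem{Taq} M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 287--302.
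\end{thebibliography}
\end{document}
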